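\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{proof}{\par\noindent\textit{Proof.}}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
\LARGE\textbf{STAR DISCREPANCY BOUNDS OF DOUBLE INFINITE MATRICES WITH ARBITRARY STARTING POINTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3ex}

\begin{abstract}
ABSTRACT. Aistleitner and L\"obbe constructed random double infinite matrices whose $N\times d$ corners all have star discrepancy $\mathcal{O}(\sqrt{d/N})$ with high probability. These matrices are partly built from Halton sequences, whose discrepancy bounds hold wherever the individual coordinates are started. In this paper we ask what remains of the bound $\sqrt{d/N}$ if each column of a matrix may be started in an arbitrary row of its own. We prove that there exists a matrix with star discrepancy $\mathcal{O}(\sqrt{d\log(d+1)/N})$ for all $N$, all $d$ and all starting rows. For large $d$ and $d\log(d)\leq N\leq d^{4/3}$ we show that no matrix does better by more than a constant factor. The lower bound also shows that the inverse of the periodic discrepancy has order $d\log(d)\varepsilon^{-2}$ if $d$ is large and $d^{-1/7}\leq\varepsilon\leq\varepsilon_0$ for a small absolute constant $\varepsilon_0$.
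\end{abstract}

\section{Introduction}

\subsection*{Discrepancy of matrices}

Let $(x_{n,i})_{n\geq 0,i\geq 1}$ be a double infinite matrix with entries in $[0,1)$. Its first $N$ rows and $d$ columns define the points $x_n=(x_{n,1},\ldots,x_{n,d})$, $0\leq n<N$. We denote their star discrepancy by
\begin{equation*}
D_N^d(x_{n,i})=\sup_B\left|\frac1N\sum_{n=0}^{N-1}\one_B(x_n)-\lambda(B)\right|.
\end{equation*}
Here $\lambda$ is the Lebesgue measure and $B$ runs through the anchored boxes $\prod_{i=1}^d[0,y_i)\subset[0,1)^d$. By the Koksma--Hlawka inequality this quantity controls the error of numerical integration with the nodes $x_n$. If $B$ runs through all products of arcs of $\mathbb{R}/\Z$ instead, one obtains the periodic discrepancy.

\subsection*{Randomized Halton sequences}

For a prime $p$ write $x\in[0,1)$ as $x=\sum_{j\geq0}\alpha_jp^{-j-1}$, where infinitely many digits differ from $p-1$. The von Neumann--Kakutani transformation $T_p$ adds $1$ to $\alpha_0$ and carries to the right. For distinct primes $p_i$ and seeds $z_i\in[0,1)$ consider the matrix $x_{n,i}=T_{p_i}^n(z_i)$. The choice $z_i=0$ gives the Halton sequence \cite{H60}, and independent uniform seeds give the randomized Halton sequence of Wang and Hickernell \cite{WH00}.

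The discrepancy bound $C_d\log(N)^d/N$ for these sequences needs no randomness. It holds for all seeds, as the proof of \cite[Lemma 3.1]{L14} shows. In particular every column may be started in a row of its own. The drawback of this bound is that it is useful only if $N$ is at least exponential in $d$.

\subsection*{Inverse of the star discrepancy}

Let $n(d,\varepsilon)$ be the least size of a point set in $[0,1)^d$ with star discrepancy at most $\varepsilon$. Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{HNWW01} proved the existence of points with
\begin{equation}\label{hnww}
D_N^d\leq C\sqrt{d/N},
\end{equation}
so that $n(d,\varepsilon)=\mathcal{O}(d\varepsilon^{-2})$. Hinrichs \cite{H04} proved a lower bound of order $d\varepsilon^{-1}$, and Dick \cite{D26} recently showed that the exponent of $\varepsilon^{-1}$ in the upper bound cannot be lowered.

Double infinite matrices were considered by Dick \cite{D07}. If the entries are independent, an iterated logarithm has to be added to (\ref{hnww}), see Aistleitner and Weimar \cite{AW}. Aistleitner \cite{A13} obtained (\ref{hnww}) for all $N$ and $d$ simultaneously by switching each column from independent entries to a Halton sequence. L\"obbe \cite{L14} replaced the independent entries by lacunary sequences. In his matrix each column is generated from a single seed, and (\ref{hnww}) holds with $C=2576+357\log(\varepsilon^{-1})$ outside a set of seeds of measure $\varepsilon$.

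\subsection*{Arbitrary starting points}

Thus the Halton part of the matrix in \cite{L14} is good for every start, while the matrix as a whole is only known to be good for most starts. This difference is real. Column $d$ is lacunary for about $2^{12\cdot 2^d}$ rows, and there the leading binary digits of its entries are independent. With probability tending to one as $d\to\infty$ it therefore contains $2^d$ consecutive entries below $1/2$. If the column is started at the first of them, the discrepancy is at least $1/2$ for all $N\leq 2^d$.

This leads to the following question. \textit{Is there a matrix which satisfies (\ref{hnww}) wherever its columns are started, and if not, what is the correct bound?} In other words we look for infinitely many streams of numbers which can be used together without any synchronization.

I am not aware of earlier work on this question. The closest notion is the correlation measure of binary sequences, which also involves a maximum over shifts. For random sequences that maximum costs a factor $\sqrt{\log(N)}$, see \cite{AKMMR07}. For a well chosen matrix it turns out to cost the factor $\sqrt{\log(d)}$.

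\subsection*{Main results}

We keep the transformations $T_{p_i}$ and change only the exponents. Throughout the paper $p_i$ is the $(i+1)^2$-th prime, and $C,c$ are positive absolute constants which may change from line to line.

\begin{theorem}\label{upper}
There exist functions $\Theta_i:\mathbb{N}_0\to\mathbb{N}_0$, $i\geq1$, such that the matrices
\begin{equation}\label{matrix}
x_{n,i}=T_{p_i}^{\Theta_i(a_i+n)}(z_i),\qquad n\geq 0,\ i\geq 1,
\end{equation}
have the following properties.
\begin{itemize}
\item[(i)] For all starting rows $a_i\in\mathbb{N}_0$, all seeds $z_i\in[0,1)$ and all $N,d\geq1$ we have
\begin{equation}\label{main}
D_N^d(x_{n,i})\leq C\,\frac{\sqrt{d\log(d+1)}}{\sqrt N}\;N^{-c/\log(d+1)}.
\end{equation}
\item[(ii)] Let $a_i=0$ for all $i$, let the $z_i$ be independent and uniformly distributed, and let $0<\varepsilon<1$. Then with probability at least $1-\varepsilon$ we have
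\begin{equation*}
D_N^d(x_{n,i})\leq C(1+\log(\varepsilon^{-1}))\sqrt{d/N}\qquad\text{for all }N,d\geq1.
\end{equation*}
\end{itemize}
\end{theorem}

By (ii) the guarantee for typical seeds is the same as in \cite{L14}, up to constants. The next theorem shows that the logarithm in (i) cannot be avoided by any construction.

\begin{theorem}\label{lower}
There are absolute constants $c>0$ and $d_0$ such that the following holds for $d\geq d_0$ and $1\leq N\leq d^{4/3}$ with $\delta=c\min(1,\sqrt{d\log(d)/N})$.
\begin{itemize}
\item[(i)] For every double infinite matrix with entries in $[0,1)$ there are $a_1,\ldots,a_d\in\mathbb{N}_0$ with $D_N^d(x_{a_i+n,i})\geq\delta$.
\item[(ii)] If a random $N\times d$ matrix has independent columns and each entry is uniformly distributed in $[0,1)$, then $D_N^d(x_{n,i})\geq\delta$ with positive probability.
\end{itemize}
\end{theorem}

Part (ii) applies whenever the columns are generated from independent uniform seeds by measure preserving maps. In particular there is no constant for which the matrix of \cite{L14} satisfies (\ref{hnww}) for all $N$ and $d$ with probability one.

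Let $n_{\mathrm{start}}(d,\varepsilon)$ be the least $N$ for which some matrix satisfies $D_N^d(x_{a_i+n,i})\leq\varepsilon$ for all starting rows. Let $n_{\mathrm{per}}(d,\varepsilon)$ be the least size of a point set in $[0,1)^d$ with periodic discrepancy at most $\varepsilon$.

\begin{corollary}\label{inverse}
There are absolute constants $\varepsilon_0>0$ and $d_1$ such that for $d\geq d_1$ and $d^{-1/7}\leq\varepsilon\leq\varepsilon_0$ both $n_{\mathrm{start}}(d,\varepsilon)$ and $n_{\mathrm{per}}(d,\varepsilon)$ lie between $c\,d\log(d)\varepsilon^{-2}$ and $C\,d\log(d)\varepsilon^{-2}$.
\end{corollary}

For $n_{\mathrm{per}}$ only the lower bound is new. In this range the earlier lower bounds known to me have order $d\varepsilon^{-1}$, see \cite{H04,U15}. A related logarithm was found by Gillibert, Lachmann and M\"ullner \cite{GLM22}, who showed that periodic boxes have Vapnik--\v{C}ervonenkis dimension of order $d\log(d)$.

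The functions $\Theta_i$ are chosen at random. They are self-similar enough that the infinitely many starts produce only about $\exp(Cd\log(d+1)t^2)$ essentially different point sets, where $t=\log(N)/\log(d+1)$. They are also linear along many arithmetic progressions. As for Halton sequences this causes cancellation, and it reduces the variance by a factor $e^{-ct}$ for every start. This gain compensates for the factor $t^2$. The construction is not explicit and its constants are very large. The sharpness of (\ref{main}) for $N>d^{4/3}$ is not settled here.

\section{Preliminaries}

Anchored boxes in $[0,1)^d$ have Vapnik--\v{C}ervonenkis dimension $d$. Hence Haussler's packing bound takes the following form.

\begin{lemma}[\cite{H95}]\label{net}
Let $\mu$ be a probability measure on $[0,1)^d$ and let $0<\delta\leq1$. Every family of anchored boxes has a subfamily of at most $(C/\delta)^d$ boxes such that each $B$ in the family satisfies $\mu(B\triangle B')\leq\delta$ for some $B'$ in the subfamily.
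\end{lemma}

The next lemma is a standard consequence.

\begin{lemma}\label{indep}
Let $X_0,\ldots,X_{N-1}$ be independent random points in $[0,1)^d$, not necessarily identically distributed, and let $m\geq d$. With probability at least $1-e^{-m}$ all anchored boxes $B$ satisfy
\begin{equation*}
\Big|\sum_n\big(\one_B(X_n)-\PP(X_n\in B)\big)\Big|\leq C\sqrt{Nm}.
\end{equation*}
\end{lemma}

\begin{proof}
By symmetrization, Dudley's entropy bound and Lemma \ref{net} for the empirical measure, the supremum over $B$ has expectation at most $C\sqrt{Nd}$. Changing one point changes the supremum by at most $1$, so the bounded differences inequality gives the claim. For these tools see \cite[Chapters 2--4]{DL01}.
\end{proof}

We also need a Bernstein type inequality for locally dependent variables in which the true variance of the sum appears. Such estimates are known from cumulant bounds \cite[Chapter 9]{FMN16}. We include a short proof along the lines of Stein's method.

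\begin{lemma}\label{local}
Let $Z_0,\ldots,Z_{N-1}$ be real random variables with mean zero and $|Z_n|\leq2$. Assume that each $Z_n$ is a function of some members of one independent family. Call $n$ and $n'$ neighbours if $n=n'$ or if $Z_n$ and $Z_{n'}$ use a common member, and assume that each index has at most $\kappa$ neighbours. Let $S=\sum_nZ_n$ and let $V>0$ satisfy $\E S^2\leq V$. Then for $m\geq1$
\begin{equation*}
\PP\left(|S|>C\big(\sqrt{Vm}+\kappa^2N^{1/3}m\big)\right)\leq2e^{-m}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $U_n$ be the sum of $Z_{n'}$ over the neighbours of $n$, and let $U_n'$ be the sum over the neighbours of these neighbours. Then $|U_n|\leq2\kappa$ and $|U_n'|\leq2\kappa^2$. Moreover $Z_n$ is independent of $S-U_n$, and $Z_nU_n$ is independent of $S-U_n'$. For $0\leq\theta\leq\kappa^{-2}$ and $F(\theta)=\E e^{\theta S}$ we get
\begin{align*}
\E\big[Z_ne^{\theta S}\big]&=\E\big[Z_n(1-e^{-\theta U_n})e^{\theta S}\big]\\
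&=\theta\,\E\big[Z_nU_ne^{\theta(S-U_n')}\big]+\mathcal{O}(\theta^2\kappa^3)F(\theta)
=\big(\theta\,\E[Z_nU_n]+\mathcal{O}(\theta^2\kappa^3)\big)F(\theta).
\end{align*}
Since $\sum_n\E[Z_nU_n]=\E S^2$, summation and integration give $\log F(\theta)\leq\theta^2V/2+C\theta^3\kappa^3N$. Hence $S\leq\theta V/2+C\theta^2\kappa^3N+m/\theta$ with probability at least $1-e^{-m}$. Take $\theta=\min(\sqrt{m/V},\kappa^{-2}N^{-1/3})$ and repeat the argument for $-S$.
\end{proof}

The $k$-th prime lies between $k$ and $k^2$ for $k\geq2$. Therefore
\begin{equation}\label{primes}
(i+1)^2\leq p_i\leq(i+1)^4,\qquad\prod_{i\geq1}(1-1/p_i)\geq1/2.
\end{equation}
Let $q_i=p_i^{R_i}$ with integers $R_i\geq1$. For $x=\sum_j\alpha_jp_i^{-j-1}$ set $\Psi_i(x)=\sum_{j<R_i}\alpha_jp_i^j\in\Z/q_i\Z$. The fibres of $\Psi_i$ are the intervals $[b/q_i,(b+1)/q_i)$, and $\Psi_i(T_{p_i}x)=\Psi_i(x)+1$. We call $\prod_{i=1}^s[0,y_i)$ a \textit{grid box} if $q_iy_i\in\Z$ for all $i$. By means of the $\Psi_i$ its indicator function is a function on the ring
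\begin{equation*}
\G=\prod_{i=1}^s\Z/q_i\Z\cong\Z/q_1\cdots q_s\Z,
\end{equation*}
and $\lambda$ corresponds to the uniform probability measure on $\G$. Norms and Fourier coefficients refer to this measure. If an additive character $\chi=(\chi_1,\ldots,\chi_s)$ of $\G$ has order $\prod_ip_i^{k_i}$, we write $|\chi|=\sum_ik_i$.

Part (i) of the next lemma is a variant of the bound of Owen and Pan \cite{OP23} for the gain coefficients of scrambled Halton points. Part (ii) says that boxes are governed by interactions of low order. In other forms this principle appears in \cite{EGLNV98,DP26}.

\begin{lemma}\label{fourier}
\begin{itemize}
\item[(i)] Let $\chi$ have order $Q>1$, let $\beta$ be a uniformly distributed unit of $\G$ and let $I$ be a finite interval of integers. Then $\E|\sum_{r\in I}\chi(r\beta)|^2\leq2\min(|I|,Q)$.
\item[(ii)] Every grid box $B$ satisfies $\sum_\chi2^{|\chi|}|\widehat{\one_B}(\chi)|^2\leq2$.
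\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\chi(r\beta)=\exp(2\pi\mathrm{i}\,rb/Q)$, where $b$ is uniform on the units modulo $Q$. Complete periods contribute zero, so we may replace $I$ by an interval $I'$ with $|I'|\leq\min(|I|,Q)$. Extend the sum over $b$ to all residues. By Parseval's identity the expectation is at most $|I'|Q/\varphi(Q)$, and $Q/\varphi(Q)\leq2$ by (\ref{primes}).

(ii) Consider one factor $\one_{[0,y)}$ with prime $p$. Let $\sigma_r$ be the sum of its squared absolute Fourier coefficients over the characters of order greater than $p^r$. This is its squared distance from the functions which are constant on the intervals $[bp^{-r},(b+1)p^{-r})$. Thus $\sigma_0=y(1-y)$ and $\sigma_r\leq p^{-r}/4$. The one-dimensional sum equals
\begin{equation*}
y^2+2\sigma_0+\sum_{r\geq1}2^r\sigma_r\leq1+\frac1{2(p-2)}\leq\frac1{1-1/p}.
\end{equation*}
The sum for $B$ is the product of these sums, and (\ref{primes}) completes the proof.
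\end{proof}

\section{Reindexed Halton sequences}

We first define the random functions $\Theta_i$. For $j\geq0$ set
\begin{equation*}
\ell_j=2^{100^j},\qquad L_j=\ell_j^{98},\qquad h_j=\ell_jL_j,
\end{equation*}
so that $\ell_{j+1}=h_j\ell_j$. For $n\in\Z$ define the digits
\begin{equation*}
u_j(n)=\lfloor n/\ell_j\rfloor\bmod L_j,\qquad v_j(n)=\lfloor n/h_j\rfloor\bmod\ell_j.
\end{equation*}
For $k<k'$ they give the expansion
\begin{equation}\label{digits}
n\bmod\ell_{k'}=(n\bmod\ell_k)+\sum_{k\leq j<k'}\big(u_j(n)\ell_j+v_j(n)h_j\big).
\end{equation}
A \textit{$k$-block} is an interval of integers $[b\ell_k,(b+1)\ell_k)$ with $b\in\Z$.

Now fix a column $i$, which we mostly omit from the notation, and write $p=p_i$. Let $j_i\geq1$ be the least $j$ with $\ell_j\geq p$. By (\ref{primes})
\begin{equation}\label{ji}
\log(\ell_{j_i})\leq400\log(i+1).
\end{equation}
For $k\geq j_i$ let $w_k(n)$ be the vector which consists of the entry $1$, followed by the base $p$ digits of the numbers
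\begin{equation*}
n\bmod\ell_{j_i},\quad u_{j_i}(n),\quad\ldots,\quad u_{k-1}(n).
\end{equation*}
A number with $L$ possible values is written with $\lceil\log_p(L)\rceil\leq2\log_p(L)$ digits. So $w_k(n)$ has at most $3\log_p(\ell_k)$ entries. For $k'>k$ the vector $w_{k'}$ begins with $w_k$, and its other entries are constant on $k$-blocks.

Let $P_k$ be the least power of $p$ with $P_k\geq L_{k+1}^2$. The column has the following random tables.
\begin{itemize}
\item The \textit{initial table} consists of numbers $W[b]$, $0\leq b<h_{j_i}$, which are uniform in $\{0,\ldots,P_{j_i}-1\}$.
\item For each $k\geq j_i$ the \textit{table of level $k$} has one record for every address $\tau\in\{0,\ldots,L_k-1\}\times\{0,\ldots,L_{k+1}-1\}$. The record contains a vector $G_k[\tau]$ of the same length as $w_k$, whose entries are uniform in $\{0,\ldots,P_k-1\}$. It also contains multipliers $M_{k,j}[\tau]$, $j_i\leq j\leq k$, which are uniform among the elements of this set not divisible by $p$.
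\end{itemize}
All these numbers, in all columns, are independent. Let $\tau_k(n)=(u_k(n),u_{k+1}(n))$. For $n\geq\ell_k$ set $G_k(n)=G_k[\tau_k(n)]$ and $M_{k,j}(n)=M_{k,j}[\tau_k(n)]$. For $0\leq n<\ell_k$ set $G_k(n)=0$ and $M_{k,j}(n)=1$. We define
\begin{equation}\label{theta}
\Theta_i(n)=W[n\bmod h_{j_i}]+\sum_{k\geq j_i}G_k(n)\cdot w_k(n)+\sum_{j\geq j_i}v_j(n)\prod_{k\geq j}M_{k,j}(n).
\end{equation}
For each $n\geq0$ only finitely many terms differ from $0$ and only finitely many factors differ from $1$.

For the rest of this section fix $N\geq L_0$ and $d\leq N$, and set
\begin{equation*}
t=\log(N)/\log(d+1)\geq1/2.
\end{equation*}
Define $J$ by $L_J\leq N<L_{J+1}$. The columns $i\leq d$ with $j_i\leq J$ are the first $s$ columns for some $s\geq0$. By (\ref{primes})
\begin{equation}\label{sizes}
s^2\leq\ell_J\leq N^{1/98}.
\end{equation}
For $i\leq d$ let $q_i$ be the least power of $p_i$ with $q_i\geq N^2$. Then $q_i\leq N^{10}$. For the matrix (\ref{matrix}) and $k\in\{s,d\}$ let
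\begin{equation*}
\Delta_k=\max_B\Big|\sum_{n=0}^{N-1}\big(\one_B(x_{n,1},\ldots,x_{n,k})-\lambda(B)\big)\Big|,
\end{equation*}
where $B$ runs through the grid boxes in $[0,1)^k$, and let $\Delta_0=0$. Every anchored box lies between two grid boxes whose volumes differ by at most $d/N^2$. Hence
\begin{equation}\label{grid}
ND_N^d(x_{n,i})\leq\Delta_d+1.
\end{equation}
Observe that $\Delta_k$ depends only on the residues
\begin{equation*}
\xi_{n,i}=\Psi_i(x_{n,i})=\Psi_i(z_i)+\Theta_i(a_i+n)\in\Z/q_i\Z,\qquad 0\leq n<N,\ i\leq k.
\end{equation*}
We call a table of column $i$ \textit{high} if its level is at least $\max(J,j_i)+2$. Our first lemma reduces the set of all starts to a finite set.

\begin{lemma}\label{count}
Let $i\leq d$ and fix the high tables of column $i$. Then the pairs $(a_i,z_i)$ can be divided into at most $\exp(C\log(N)^2/\log(i+1))$ classes such that pairs in the same class give the same residues $\xi_{0,i},\ldots,\xi_{N-1,i}$, whatever the other tables are.
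\end{lemma}

\begin{proof}
Let $K=\max(J,j_i)+2$. For $k\geq K$ the functions $G_k(n)$, $M_{k,j}(n)$ and $v_k(n)$ are constant on each $K$-block. On such a block we therefore have
\begin{equation*}
\Theta_i(n)=W[n\bmod h_{j_i}]+g\cdot w_K(n)+\sum_{j_i\leq k<K}G_k(n)\cdot w_k(n)+\sum_{j_i\leq j<K}v_j(n)\gamma_j\prod_{j\leq k<K}M_{k,j}(n).
\end{equation*}
The integer vectors $g$ and $\gamma=(\gamma_j)$ depend only on the block and on the high tables. Since $K-j_i\leq\log_p(\ell_K)$, they have at most $4\log_p(\ell_K)$ entries in total. Everything else on the right-hand side is determined by the other tables, by $n\bmod\ell_{K+1}$ and by $\min(n,\ell_K)$.

Since $N<\ell_K$, the numbers $a_i,\ldots,a_i+N-1$ lie in the $K$-block of $a_i$ and the following one. We classify $(a_i,z_i)$ by $a_i\bmod\ell_{K+1}$, by $\min(a_i,\ell_K)$, by $\Psi_i(z_i)$ and by the residues of $(g,\gamma)$ modulo $q_i$ for these two blocks. This gives at most $\ell_{K+1}^2q_i^{1+8\log_p(\ell_K)}$ classes. By (\ref{ji}) and (\ref{sizes}) we have $\log(\ell_{K+1})\leq C\log(N)$. The claim follows from $q_i\leq N^{10}$ and $i+1\leq\min(p,N^2)$.
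\end{proof}

The next lemma is the main step. Its point is that the cancellation of Lemma \ref{fourier} (i) survives when the columns are shifted against each other. We write $\xi_n=(\xi_{n,1},\ldots,\xi_{n,s})\in\G$.

\begin{lemma}\label{variance}
Let $s\geq1$. Fix seeds $z_i$ and starting rows $a_i\geq\ell_J$, and condition on all tables except those of level $J$ in the first $s$ columns. Then each $\xi_n$ is uniformly distributed in $\G$, and every $f:\G\to\mathbb{R}$ with mean zero satisfies
\begin{equation*}
\E\Big(\sum_{n=0}^{N-1}f(\xi_n)\Big)^2\leq8\ell_J^2\|f\|_2^2+CNe^{-ct}\sum_\chi2^{|\chi|/2}|\hat f(\chi)|^2.
\end{equation*}
\end{lemma}

\begin{proof}
In column $i\leq s$ the number $q_i$ divides $P_J$. So modulo $q_i$ the entries of $G_J[\tau]$ are uniform residues and the $M_{J,j}[\tau]$ are uniform units. The residue $\xi_{n,i}$ depends on a single random record, whose address is $\tau_J(a_i+n)$. Because $N<L_{J+1}$, for $0\leq n,n'<N$ we have
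\begin{equation}\label{address}
\tau_J(a_i+n)=\tau_J(a_i+n')\ \Longrightarrow\ a_i+n\text{ and }a_i+n'\text{ lie in the same $(J+1)$-block}.
\end{equation}

Adding a constant to the first entries of all $G_J[\tau]$ in column $i$ adds this constant to all $\xi_{n,i}$. Hence the joint law of the $\xi_n$ is invariant under simultaneous translation by an element of $\G$. It follows that each $\xi_n$ is uniform and that the sums $S_\chi=\sum_n\chi(\xi_n)$ are pairwise orthogonal. Thus it is enough to show
\begin{equation}\label{goal}
\E|S_\chi|^2\leq8\ell_J^2+CNe^{-ct}2^{|\chi|/2}
\end{equation}
for every character $\chi$ of order $Q>1$. Set
\begin{equation*}
U=\{i:\chi_i\neq1\},\qquad k=\max_{i\in U}j_i,\qquad\nu=J-k+1.
\end{equation*}
For $n,n'\in\Z$ and $i\in U$ write $n\sim_in'$ if $a_i+n$ and $a_i+n'$ lie in the same $(J+1)$-block, are congruent modulo $\ell_{j_i}$ and have the same digits $u_{j_i},\ldots,u_J$. Write $n\sim n'$ if this holds for all $i\in U$.

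We claim that $\chi(\xi_n)$ and $\chi(\xi_{n'})$ are orthogonal if $0\leq n,n'<N$ and $n\not\sim n'$. Choose $i\in U$ with $n\not\sim_in'$. If the two addresses in column $i$ differ, then $\xi_{n,i}$ and $\xi_{n',i}$ are independent and uniform. If both addresses equal $\tau$, then $w_J(a_i+n)\neq w_J(a_i+n')$ by (\ref{address}). In some entry these vectors differ by a unit modulo $p_i$, and the corresponding entry of $G_J[\tau]$ is uniform. In both cases $\xi_{n,i}-\xi_{n',i}$ is uniform. The columns are independent, so the claim follows.

Next we describe the equivalence classes. By (\ref{digits}) we have $n\sim_in_0$ if and only if
\begin{equation*}
n=n_0+\sum_{j=j_i}^Jr_jh_j\quad\text{with}\quad0\leq v_j(a_i+n_0)+r_j<\ell_j,
\end{equation*}
and then $v_j(a_i+n)=v_j(a_i+n_0)+r_j$. An integer has at most one representation $\sum_jr_jh_j$ with $|r_j|<\ell_j$, since $\sum_{j<j'}2\ell_jh_j\leq4\ell_{j'}<h_{j'}$. So the $r_j$ are the same for all $i\in U$, and they vanish for $j<k$. The class of $n_0$ under $\sim$ is therefore
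\begin{equation}\label{class}
\Big\{n_0+\sum_{j=k}^Jr_jh_j:\ r_j\in I_j\Big\},\qquad I_j=\{r\in\Z:\ 0\leq v_j(a_i+n_0)+r<\ell_j\text{ for all }i\in U\}.
\end{equation}
The sets $I_j$ are intervals.

A subset of a class on which $r_J$ is constant will be called a slice if it is maximal with this property. After a shift by $a_i$ with $i\in U$ a slice lies in one $J$-block, so its diameter is less than $\ell_J$. Remove from $\{0,\ldots,N-1\}$ all slices which are not entirely contained in this set. This changes $S_\chi$ by at most $2\ell_J$. The slices of a class are translates of each other by multiples of $h_J$. Hence the remaining part $R$ of a class, if it is not empty, has the form (\ref{class}) with $I_J$ replaced by a subinterval.

Let $i\in U$ and let $n$ run through $R$. Since $a_i+n\geq\ell_J$, the only quantities in formula (\ref{theta}) for $\Theta_i(a_i+n)$ which vary are $v_k,\ldots,v_J$. The coefficient of $v_j$ is a fixed unit times $M_{J,j}[\tau]$, where the address $\tau$ is constant on $R$. Thus
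\begin{equation*}
\chi(\xi_n)=\omega\prod_{j=k}^J\chi(r_j\beta_j),\qquad n\in R,
\end{equation*}
where $\omega$ has modulus one and does not depend on $n$, and $\beta_k,\ldots,\beta_J$ are independent uniform units of $\G$. Their coordinates outside $U$ play no role. Lemma \ref{fourier} (i) gives
\begin{equation*}
\E\Big|\sum_{n\in R}\chi(\xi_n)\Big|^2\leq2^\nu\prod_{j=k}^J\min(|I_j|,Q).
\end{equation*}
This is at most $2^\nu|R|$. For $\nu\geq2$ it is also at most $2^\nu Q|R|/|I_{J-1}|$.

The quotient $|R|/|I_{J-1}|$ counts the $n\in R$ with $r_{J-1}=\min I_{J-1}$. Each of them satisfies $v_{J-1}(a_i+n)=0$ for some $i\in U$. The digit $v_{J-1}$ has period $\ell_J\leq N$ and takes its $\ell_{J-1}$ values equally often in each period. So at most $2|U|N/\ell_{J-1}$ of the indices $0\leq n<N$ have this property. Summing over all classes and using orthogonality we obtain
\begin{equation*}
\E|S_\chi|^2\leq8\ell_J^2+2^{\nu+1}N\eta,\qquad\eta=\begin{cases}1,&\nu=1,\\ \min(1,2|U|Q/\ell_{J-1}),&\nu\geq2.\end{cases}
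\end{equation*}

Set $y=2|\chi|-100^{\nu-2}$. We have $|U|\leq Q\leq\ell_k^{|\chi|}$, and for $\nu\geq2$ we have $\ell_{J-1}=\ell_k^{100^{\nu-2}}$. Hence $\eta\leq\min(1,2\ell_k^{\,y})\leq2\cdot2^{y/4}$. This is also true for $\nu=1$, where $y>0$. Consequently
\begin{equation*}
2^{\nu+1}\eta\leq C\,2^{|\chi|/2}\,2^{-100^{\nu-2}/8}.
\end{equation*}
Finally $100^\nu=\log(\ell_{J+1})/\log(\ell_k)\geq t/(98\cdot400)$ by $N<L_{J+1}$ and (\ref{ji}). This proves (\ref{goal}).
\end{proof}

We pass from the variance to the discrepancy by dyadic chaining, as in \cite{A11,A13,L14}.

\begin{lemma}\label{tail}
Fix arbitrary seeds and starting rows and condition on the high tables.
\begin{itemize}
\item[(i)] If $m\geq s\geq1$, then with probability at least $1-e^{-m}$ we have
\begin{equation*}
\Delta_s\leq C\big(e^{-ct}\sqrt{Nm}+N^{2/5}m\big).
\end{equation*}
\item[(ii)] If $s<d$, then $t\leq C$, and for $m\geq d$ we have $\Delta_d\leq\Delta_s+C\sqrt{Nm}$ with probability at least $1-e^{-m}$.
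\end{itemize}
\end{lemma}

\begin{proof}
(i) Replacing every $a_i$ by $a_i+\ell_J$ changes $\Delta_s$ by at most $\ell_J\leq N^{2/5}$. So we may assume $a_i\geq\ell_J$ and condition further as in Lemma \ref{variance}.

Let $\mathcal{B}_0=\{\emptyset\}$. For $r\geq1$ let $\mathcal{B}_r$ be the family given by Lemma \ref{net} for the grid boxes in $[0,1)^s$, the measure $\lambda$ and $\delta=2^{-r}$. Set $r^*=\lceil\log_2|\G|\rceil+1\leq Cs\log(N)$. Distinct grid boxes differ in measure at least $1/|\G|$, so $\mathcal{B}_{r^*}$ contains all of them. Thus every centered indicator of a grid box is a telescoping sum $f_1+\cdots+f_{r^*}$ with
\begin{equation*}
f_r=\one_B-\one_{B'}-\lambda(B)+\lambda(B'),\qquad B\in\mathcal{B}_r,\quad B'\in\mathcal{B}_{r-1},\quad\lambda(B\triangle B')\leq3\cdot2^{-r}.
\end{equation*}
There are at most $e^{Crs}$ possible functions $f_r$. They satisfy $|f_r|\leq2$ and $\|f_r\|_2^2\leq3\cdot2^{-r}$. The Cauchy--Schwarz inequality and Lemma \ref{fourier} (ii) give
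\begin{equation*}
\sum_\chi2^{|\chi|/2}|\hat f_r(\chi)|^2\leq\|f_r\|_2\Big(\sum_\chi2^{|\chi|}|\hat f_r(\chi)|^2\Big)^{1/2}\leq C2^{-r/2}.
\end{equation*}
By Lemma \ref{variance} the variance of $\sum_nf_r(\xi_n)$ is at most $V=C(\ell_J^2+Ne^{-ct}2^{-r/2})$.

By (\ref{address}) each record is used by at most $\ell_{J+1}/L_J=\ell_J^2$ indices $n$. So Lemma \ref{local} applies with $\kappa=s\ell_J^2$. We use it with $C'rm$ in place of $m$, where the constant $C'$ is so large that $\sum_r2e^{Crs-C'rm}\leq e^{-m}$. With probability at least $1-e^{-m}$ we get
\begin{align*}
\Delta_s&\leq C\sum_{r=1}^{r^*}\Big(\sqrt{Ne^{-ct}2^{-r/2}rm}+s^2\ell_J^4N^{1/3}rm\Big)\\
&\leq Ce^{-ct/2}\sqrt{Nm}+Cs^4\ell_J^4N^{1/3}\log(N)^2m.
\end{align*}
By (\ref{sizes}) we have $s^4\ell_J^4\leq N^{6/98}$, and $1/3+6/98<2/5$.

(ii) For $s<i\leq d$ we have $N<L_{J+1}\leq L_{j_i}<h_{j_i}$. With (\ref{ji}) this gives $t\leq C$. It also shows that $q_i$ divides $P_{j_i}$ and that the $N$ entries of column $i$ use distinct entries of the initial table. Condition on all tables except the initial tables of the columns $s<i\leq d$. Then the points $x_n$ are independent, and the $\xi_{n,i}$ with $i>s$ are independent and uniform. For a grid box $B=B'\times B''$ with $B'\subset[0,1)^s$ we obtain
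\begin{equation*}
\PP(x_n\in B)=\one_{B'}(x_{n,1},\ldots,x_{n,s})\lambda(B'').
\end{equation*}
Hence $|\sum_n\PP(x_n\in B)-N\lambda(B)|\leq\Delta_s$, and Lemma \ref{indep} gives the claim.
\end{proof}

\section{Proof of Theorem \ref{upper}}

If $N<L_0$ or $d>N$, both bounds follow from $D_N^d\leq1$ for large $C$. So we consider only pairs with $N\geq L_0$ and $d\leq N$ and use the notation of the previous section. Note that
\begin{equation}\label{sum}
\sum_{N\geq L_0}\sum_{d\leq N}2N^{-4}\leq1/4.
\end{equation}

We first show that the tables satisfy (i) with probability at least $3/4$. Fix $N$ and $d$ and condition on the high tables. By Lemma \ref{count} the starts of the first $k$ columns fall into at most $e^{H_k}$ classes, where
\begin{equation*}
H_k=C\log(N)^2\sum_{i\leq k}\frac1{\log(i+1)}\geq k.
\end{equation*}
The classes depend only on the high tables. Choose one representative of each class. If $s\geq1$, apply Lemma \ref{tail} (i) with $m=H_s+4\log(N)$ to the representatives for $k=s$. If $s<d$, apply Lemma \ref{tail} (ii) with $m=H_d+4\log(N)$ to the representatives for $k=d$. With probability at least $1-2N^{-4}$ the resulting estimates hold for all representatives, and hence for all seeds and all starting rows.

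Since $\sum_{i\leq d}1/\log(i+1)\leq Cd/\log(d+1)$, both values of $m$ are at most $Cd\log(d+1)t^2$. The first one is also at most $Cs\log(N)^2\leq CN^{1/20}$. Recall that $t\leq C$ if $s<d$. With (\ref{grid}) we obtain
\begin{equation*}
ND_N^d(x_{n,i})\leq C\,te^{-ct}\sqrt{Nd\log(d+1)}+CN^{9/20}.
\end{equation*}
We have $te^{-ct}\leq Ce^{-ct/2}$ and $N^{-1/20}\leq2^{-t/20}$. As $e^{-t}=N^{-1/\log(d+1)}$, this gives (\ref{main}). By (\ref{sum}) it holds for all $N$ and $d$ simultaneously with probability at least $3/4$.

Now we turn to (ii). If $\log(N)>d$, then $t>d/\log(d+1)$ and $\sqrt{\log(d+1)}\,e^{-ct}\leq C$. For these pairs (ii) follows from (\ref{main}). It remains to estimate
\begin{equation*}
Y=\sup\left\{\sqrt{N/d}\;D_N^d(x_{n,i}):\ N\geq L_0,\ \log(N)\leq d\leq N\right\},
\end{equation*}
where $a_i=0$ and the random seeds are independent of the tables.

Let $\Lambda\geq1$. For given seeds apply Lemma \ref{tail} (i) with $m=s+4\log(N)+\Lambda$ and Lemma \ref{tail} (ii) with $m=d+4\log(N)+\Lambda$. For the pairs in the definition of $Y$ both values are at most $6d\Lambda$, and the first one is at most $CN^{1/10}\Lambda$. By (\ref{grid}) and (\ref{sum}) there is an absolute constant $C_1$ with $\PP(Y>C_1\Lambda)\leq e^{-\Lambda}$, where the probability refers to tables and seeds together. Thus $\E\exp(Y/(2C_1))\leq C_2$ for an absolute constant $C_2$.

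By Markov's inequality, with probability at least $3/4$ the tables are such that the expectation of $\exp(Y/(2C_1))$ over the seeds alone is at most $4C_2$. Fix tables which have this property and satisfy (i). Another application of Markov's inequality shows that $Y\leq2C_1\log(4C_2/\varepsilon)$ outside a set of seeds of measure at most $\varepsilon$. This concludes the proof of Theorem \ref{upper}.

\section{Proof of Theorem \ref{lower}}

We use only boxes whose sides have length $1$ or $1-1/d$. Each short side removes a set of rows, and we have to show that a suitable choice of these sets leaves an atypical number of rows.

\begin{lemma}\label{cover}
Let $d$ be larger than a suitable absolute constant and let $1\leq N\leq d^{4/3}$. Let $\mu_1,\ldots,\mu_d$ be probability measures on the subsets of $\mathcal{N}=\{0,\ldots,N-1\}$ such that $\rho_i=\mu_i(\{A:n\in A\})$ does not depend on $n\in\mathcal{N}$. Then there are $I\subset\{1,\ldots,d\}$ and sets $A_i$ in the support of $\mu_i$, $i\in I$, with
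\begin{equation}\label{covering}
\bigg|\frac1N\Big|\mathcal{N}\setminus\bigcup_{i\in I}A_i\Big|-\Big(1-\frac1d\Big)^{|I|}\bigg|\geq c\min\Big(1,\sqrt{d\log(d)/N}\Big).
\end{equation}
\end{lemma}

We choose one group of sets at random and then bias the others towards meeting them. Reweighting of random sets is also used, with the opposite aim of covering efficiently, in the hypergraph covering theorem of \cite{FGKMT18}.

\medskip

\begin{proof}
Let $\delta^*$ be the maximum of the left-hand side of (\ref{covering}). We may assume $\delta^*\leq1/20$. Set
\begin{equation*}
K=\frac Nd\leq d^{1/3},\qquad\theta=\frac1{10}\min\Big(1,\sqrt{\log(d)/K}\Big)\geq\frac{d^{-1/6}}{10}.
\end{equation*}
All terms $o(\cdot)$ refer to $d\to\infty$ and are uniform in the other parameters.

\textit{Step 1: choice of the columns.} Let $k=\lceil d/4\rceil$, so that $(1-1/d)^k=e^{-1/4}+o(1)$. If $k$ indices had $\rho_i>2/d$, independent sets for these indices would leave an expected proportion of at most $e^{-1/2}$ of $\mathcal{N}$ uncovered. If $k$ of the measures had a set with fewer than $K/2$ elements in their support, these sets would leave a proportion of at least $7/8-o(1)$ uncovered. Both statements contradict $\delta^*\leq1/20$. Hence there is a set $I$ with $|I|\geq d/2$ such that for $i\in I$ we have $\rho_i\leq2/d$, and $|A|\geq K/2$ on the support of $\mu_i$.

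Call $A$ \textit{small} if $|A|\leq4K$. For $i\in I$ the mean of $|A|$ is $N\rho_i\leq2K$, so the small sets have $\mu_i$-measure at least $1/2$. The numbers
\begin{equation*}
\pi_i(n)=\mu_i(\{A:\ A\text{ is small and }n\in A\})\leq2/d
\end{equation*}
therefore satisfy $\sum_n\sum_{i\in I}\pi_i(n)\geq|I|K/4\geq N/8$. By the Cauchy--Schwarz inequality
\begin{equation*}
\sum_n\ \sum_{i,j\in I,\ i\neq j}\pi_i(n)\pi_j(n)\geq N/64-4N/d.
\end{equation*}
Averaging over all partitions $I=I_1\cup I_2$ we find one for which the sums $\Pi_r(n)=\sum_{i\in I_r}\pi_i(n)\leq2$ satisfy
\begin{equation}\label{split}
\sum_n\Pi_1(n)\Pi_2(n)\geq N/300.
\end{equation}

\textit{Step 2: the biased choice.} Choose the sets $A_j$, $j\in I_1$, independently with laws $\mu_j$. For $A\subset\mathcal{N}$ let $\eta_j(A)=1$ if $A$ and $A_j$ are both small and intersect, and let $\eta_j(A)=0$ otherwise. Then $b_j(A)=\E\eta_j(A)\leq8K/d$. Define
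\begin{equation*}
w(A)=\prod_{j\in I_1}\big(1+\theta(\eta_j(A)-b_j(A))\big)>0,\qquad Z_i=\int w\,d\mu_i\quad(i\in I_2).
\end{equation*}
We have $\E w(A)=\E Z_i=1$, and $w(A)=1$ if $A$ is not small. Let $\sigma(A,A')=\sum_{j\in I_1}\E[\eta_j(A)\eta_j(A')]$, which is at most $8K$. By independence
\begin{equation}\label{second}
\E[w(A)w(A')]=\prod_{j\in I_1}\big(1+\theta^2\operatorname{Cov}(\eta_j(A),\eta_j(A'))\big)\leq e^{\theta^2\sigma(A,A')}\leq d^{0.08}.
\end{equation}
For every value of $A_j$ we have $\int\eta_j\,d\mu_i\leq8K/d$. Thus $\iint\sigma\,d\mu_i\,d\mu_i\leq64K^2/d$. Using $e^x-1\leq xe^x$ in (\ref{second}) we get
\begin{equation}\label{normal}
\E(Z_i-1)^2\leq64\,\theta^2d^{0.08}K^2/d=o(\theta^2).
\end{equation}
Given the sets $A_j$, $j\in I_1$, choose the sets $A_i$, $i\in I_2$, independently with laws
\begin{equation*}
d\nu_i=\Big(\frac{w}{\max(Z_i,1)}+\max(1-Z_i,0)\Big)\,d\mu_i.
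\end{equation*}
Each $\nu_i$ is a probability measure with the same support as $\mu_i$.

\textit{Step 3: the uncovered rows.} Fix $n\in\mathcal{N}$ and let $\mathcal{E}$ be the event that $n\notin A_j$ for all $j\in I_1$. We have
\begin{equation*}
\PP(\mathcal{E})=\prod_{j\in I_1}(1-\rho_j)\geq\rho^*\geq\frac18,\qquad\text{where }\rho^*=\prod_{i\in I}(1-\rho_i).
\end{equation*}
Given $\mathcal{E}$, the sets $A_j$ are still independent. Let $A$ be small with $n\in A$. Then the event $\{\eta_j(A)=1,\ n\in A_j\}$ has probability $\pi_j(n)$, and so
\begin{equation*}
\E[\eta_j(A)-b_j(A)\mid\mathcal{E}]=\frac{b_j(A)\rho_j-\pi_j(n)}{1-\rho_j}\leq\frac{32K}{d^2}-\pi_j(n).
\end{equation*}
Since $\theta\Pi_1(n)\leq1/5$, it follows that
\begin{equation*}
\E[w(A)\mid\mathcal{E}]\leq\exp\big(-\theta\Pi_1(n)+32\theta K/d\big)\leq1-\theta\Pi_1(n)/2+o(\theta).
\end{equation*}
For $i\in I_2$ let $r_i=\nu_i(\{A:n\in A\})$. Then
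\begin{equation*}
r_i\leq\int_{\{A:\,n\in A\}}w\,d\mu_i+\rho_i\max(1-Z_i,0).
\end{equation*}
With (\ref{normal}) and $\PP(\mathcal{E})\geq1/8$ we obtain
\begin{equation*}
\E[r_i\mid\mathcal{E}]\leq\rho_i-\theta\pi_i(n)\Pi_1(n)/2+o(\theta/d).
\end{equation*}
By (\ref{second}) we also have $\E r_i^2\leq\rho_i^2(d^{0.04}+1)^2$, so $\sum_{i\in I_2}\E[r_i^2\mid\mathcal{E}]=\mathcal{O}(d^{-0.92})=o(\theta)$.

For numbers $r_i\in[0,1]$ we have $\prod_i(1-r_i)\geq\exp(-\sum_ir_i)-\sum_ir_i^2$. Together with Jensen's inequality this yields
\begin{align*}
\PP\Big(n\notin\bigcup_{i\in I}A_i\Big)&=\PP(\mathcal{E})\,\E\Big[\prod_{i\in I_2}(1-r_i)\Bigm|\mathcal{E}\Big]\\
&\geq\PP(\mathcal{E})\exp\Big(-\sum_{i\in I_2}\rho_i+\frac\theta2\Pi_1(n)\Pi_2(n)\Big)-o(\theta)\\
&\geq\rho^*\Big(1+\frac\theta2\Pi_1(n)\Pi_2(n)\Big)-o(\theta).
\end{align*}
By (\ref{split}) the expected uncovered proportion of $\mathcal{N}$ is at least $\rho^*+\theta/4800-o(\theta)$. If all sets $A_i$, $i\in I$, are instead chosen independently with laws $\mu_i$, this expectation equals $\rho^*$. Both expectations lie within $\delta^*$ of $(1-1/d)^{|I|}$. Hence $2\delta^*\geq\theta/5000$ for large $d$.
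\end{proof}

To prove Theorem \ref{lower} (ii), let $\mu_i$ be the law of $\{n\in\mathcal{N}:x_{n,i}\geq1-1/d\}$. Then $\rho_i=1/d$. Since the columns are independent, the sets given by Lemma \ref{cover} occur simultaneously with positive probability. In this case the left-hand side of (\ref{covering}) is the absolute local discrepancy of the box with sides $[0,1-1/d)$ for $i\in I$ and $[0,1)$ for $i\notin I$.

To prove Theorem \ref{lower} (i), set $A_i(a)=\{n\in\mathcal{N}:x_{a+n,i}\geq1-1/d\}$ and choose $a$ uniformly in $\{0,\ldots,M-1\}$. The probabilities $\PP(n\in A_i(a))$, $n\in\mathcal{N}$, differ from each other by at most $N/M$. Let $\mu_i$ be a limit point of the laws of $A_i(a)$ as $M\to\infty$. It satisfies the assumption of Lemma \ref{cover}, and every set in its support equals $A_i(a_i)$ for some $a_i\in\mathbb{N}_0$. The same box as before concludes the proof of Theorem \ref{lower}.

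\medskip

\noindent\textit{Proof of Corollary \ref{inverse}.} The upper bound for $n_{\mathrm{start}}$ follows from (\ref{main}). For $n_{\mathrm{per}}$ we use the grid argument of \cite{HNWW01}. Let $M=\lceil4d/\varepsilon\rceil$. There are at most $(M+1)^{2d}$ periodic boxes with endpoints in $M^{-1}\Z$, and every periodic box lies between two of them whose volumes differ by at most $\varepsilon/2$. By Hoeffding's inequality, $Cd\log(M)\varepsilon^{-2}$ independent uniform points have error at most $\varepsilon/2$ on all of these boxes with positive probability. In our range $\log(M)\leq C\log(d)$.

Now let $y_0,\ldots,y_{N-1}\in[0,1)^d$ with $N\leq d^{4/3}$. Apply Theorem \ref{lower} (ii) to the matrix $x_{n,i}=y_{n,i}+z_i\bmod1$ with independent uniform $z_i$. A translate of an anchored box is a periodic box, so the periodic discrepancy of the $y_n$ is at least $\delta$.

Finally choose $\varepsilon_0$ smaller than the constant $c$ of Theorem \ref{lower}, and let $N$ be $n_{\mathrm{start}}(d,\varepsilon)$ or $n_{\mathrm{per}}(d,\varepsilon)$. If $N\leq d^{4/3}$, then $\delta\leq\varepsilon$ and hence $N\geq c^2d\log(d)\varepsilon^{-2}$. Otherwise $N>d^{4/3}\geq d^{9/7}\log(d)\geq d\log(d)\varepsilon^{-2}$ for large $d$.\hfill$\square$

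\end{document}
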